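# Exact Conditions for Bayesian Consistency in Markov Chains of Unknown Order with Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that one realization of a stationary process on a finite state space is analyzed with a prior $\sum_k\alpha_k\mu_k$, where $\mu_k$ is a prior on the Markov chains of order $k$. Radner (2002) asserted that the posterior is consistent for every irreducible chain if the $\mu_k$ have full support and the weights $\alpha_k$ are positive. This is false for every sequence of weights, and I determine what is true in its place. First, when the true chain has positive transition probabilities and the prior at its order is locally regular, I give necessary and sufficient conditions on the weights for consistency to hold whatever the higher-order priors are. There is one condition for almost sure convergence and one for convergence in probability, and both give convergence in Ornstein's $\bar d$-distance. Second, I drop the Markov assumption on the true process. An ergodic process can be learned from every sequence of full-support priors, suitably weighted, if and only if it gives every word positive probability. Finally, I show that a decision-maker who admits order $k$ only at date $t(k)$ learns every positive chain, for all weights and all regular priors, if and only if $t(k)^{1/k}\to\infty$.

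Key Words and Phrases: Bayesian consistency, Markov order, hierarchical priors, model revision

## 1 Introduction

This paper concerns a Bayesian decision-maker (DM) who observes a stationary process $p$ on a finite state space $I$, and models it as a Markov chain of unknown order. Write $M(k)$ for the stationary chains of order at most $k$. The DM chooses a prior $\mu_k$ on each $M(k)$, and mixes these priors with strictly positive weights $\alpha_k$.

The main theorem of Radner (2002, Theorem 9) states that the mixture is consistent for every irreducible chain as soon as each $\mu_k$ has full support. Radner also asks whether this extends to all stationary processes. His proof uses dominated convergence, by way of a bound $f_T(k)\le1$ that would require the marginal likelihood of order $k$ to be controlled by that of the mixture, uniformly in $k$. The gap cannot be closed: for any weights there are full-support priors whose posterior almost surely abandons the truth (Proposition 4). An improvement must therefore begin by finding the right hypotheses. I keep the distinctive feature of Radner's statement, which is that the priors have no prescribed form.

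I first consider a true chain of order $r$ with positive transition probabilities. Let $d=|I|^r(|I|-1)$ be the dimension of $M(r)$, and let $\lambda$ be the number such that the rarest word of length $k$ has probability of order $\lambda^k$. Suppose that $\mu_r$ has a density bounded above and below near $p$, and put $a_k=\alpha_k\lambda^{-kd/2}$. I show that *the posterior is almost surely consistent for every choice of the higher-order priors if and only if*

$$\sum_k a_k\,\max\{1,\ln(1/a_k)\}^{d/2}<\infty ,$$

and that the corresponding condition for consistency in probability is $a_k\to0$ (Theorem 5). The sufficiency needs no support assumption at the other orders, and holds in the $\bar d$-distance. The necessity holds already in the weak\* topology, for priors with continuous positive densities.

The reason for the threshold is that a chain of order $k$ far from $p$ can imitate $p$ for about $T=\lambda^{-k}$ periods. By that date the correct model has lost a factor $T^{-d/2}$ in marginal likelihood through estimating its parameters, whereas the imitator has lost only the factor $\alpha_k$.

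I next take up Radner's question about stationary processes, assuming only full support. For any such priors, all sufficiently small weights give consistency for all non-null ergodic processes at once, with no mixing or continuity assumption. An individual ergodic process can be accommodated for every sequence of full-support priors exactly when it has no forbidden word (Theorem 11). In the last section I find how slowly a DM with unrestricted weights must enlarge his model (Theorem 12).

The closest precedent that I know for a threshold on the weights is that of Diaconis and Freedman (1993), for binary regression with uniform priors within each model. For Markov chains, Sarkar and Dunson (2016), Kontoyiannis (2022), and Papageorgiou and Kontoyiannis (2022) prove posterior convergence for particular priors with a bound on the order. Von Rohrscheidt (2017) allows unbounded order with Dirichlet priors, but does not update the order by Bayes's rule. Csiszár and Shields (2000) show that a Bayesian estimate of the *order* is inconsistent for the uniform IID process. Among general results for dependent data, that of Lijoi, Prünster and Walker (2007) is of Doob's type. Those of Shalizi (2009) and Mildner (2026) concern concentration where the relative entropy rate is small, which here does not imply weak\* proximity to $p$.

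## 2 Preliminaries

In this section I fix the notation and collect three propositions proved by standard methods. For the facts about entropy and the $\bar d$-distance, see Shields (1996).

Let $|I|\ge2$, let $S$ be the set of stationary laws of a sequence $X_1,X_2,\dots$ in $I$, and write $X^T=(X_1,\dots,X_T)$. For $\theta\in S$, let $\theta(w)$ be the probability of the word $w$. Weak\* convergence is convergence of every $\theta(w)$. Call $\theta$ *positive* if $\theta(w)>0$ for all $w$. Call it *non-null* if, for some $\delta>0$, $\theta(wi)\ge\delta\theta(w)$ for all $w$ and all $i\in I$.

The entropy rate $\operatorname{ent}(\theta)$ is affine and upper semicontinuous on $S$, and continuous on each $M(k)$. The distance $\bar d(\theta,p)$ is the least probability of disagreement at a given date among stationary couplings of $\theta$ and $p$. Since $|\theta(w)-p(w)|\le|w|\,\bar d(\theta,p)$, convergence in $\bar d$ implies weak\* convergence.

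For $\theta\in M(k)$ and $h\in I^k$, let $\theta_h$ be row $h$ of the transition matrix, chosen arbitrarily if $\theta(h)=0$. Consider the directed graph with vertices $I^k$ and edges $I^{k+1}$, each edge leading from its first $k$ symbols to its last $k$. The law of $k+1$ consecutive symbols of a stationary process is a circulation on this graph, and this identifies $M(k)$ with the polytope of circulations of mass one. For $p\in S$, let $p^{(k)}\in M(k)$ have the same law as $p$ on $I^{k+1}$. Then $\operatorname{ent}(p^{(k)})$ decreases to $\operatorname{ent}(p)$, and equals it only if $p^{(k)}=p$.

The positive chains are open and dense in $M(k)$. They are parametrized by the positive transition matrices, a set of dimension $d_k=|I|^k(|I|-1)$. A prior on $M(k)$ is *regular* if the transition matrix has a continuous, strictly positive Lebesgue density on the compact set of all transition matrices. It is *regular at* a positive chain $p$ if, near $p$, it has a density lying between two positive constants.

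*Weights* are strictly positive numbers $\alpha_k$, $k\ge0$, with sum one. The prior and posterior are

$$\mu=\sum_{k\ge0}\alpha_k\mu_k,\qquad \psi_T(B)=\frac{\int_B\theta(X^T)\,d\mu(\theta)}{\int\theta(X^T)\,d\mu(\theta)}.\tag{1}$$

Unless otherwise stated, $\Pr$, $E$ and "a.s." refer to the true process $p$. I call $\mu$ *consistent* for $p$ if $\psi_T(V)\to1$ a.s. for every weak\* neighborhood $V$ of $p$, and *$\bar d$-consistent* if this holds for every $\bar d$-ball about $p$. Consistency *in probability* is defined in the same way. The Dirac measure at $\theta$ is $D(\theta)$, the total variation distance is $\|\cdot\|\in[0,1]$, and $\mathrm{KL}$ is the Kullback–Leibler divergence. Positive constants $c,C$ may change from line to line.

Given $k<T$, let $N_{hi}$ count the occurrences of $hi\in I^{k+1}$ in $X^T$, and put

$$N_h=\sum_iN_{hi},\qquad \hat q_h(i)=\frac{N_{hi}}{N_h},\qquad \hat e_k=-\frac1{T-k}\sum_{h,i}N_{hi}\ln\hat q_h(i).$$

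For $\theta\in M(k)$,

$$\theta(X^T)=\theta(X^k)\exp\Big\{-(T-k)\hat e_k-\sum_hN_h\,\mathrm{KL}(\hat q_h,\theta_h)\Big\}.\tag{2}$$

A positive matrix determines its stationary chain continuously. Hence the chains outside a neighborhood of a given positive chain have matrices bounded away from its matrix. The first proposition is the argument of Freedman (1963), as adapted by Radner.

**Proposition 1** *Let $\nu$ have full support on $M(k)$. Consider a sequence of words $x$, of lengths $T\to\infty$, whose empirical distributions on $I^{k+1}$ converge to the law of a positive chain $\theta'\in M(k)$. Then the posteriors of $\nu$ converge to $D(\theta')$, and $T^{-1}\ln\int\theta(x)\,d\nu\to-\operatorname{ent}(\theta')$.*

**Proof.** We have $N_h/T\to\theta'(h)>0$, $\hat q_h\to\theta'_h$ and $\hat e_k\to\operatorname{ent}(\theta')$. Outside any given neighborhood of $\theta'$, the sum in (2) is eventually at least $cT$, by Pinsker's inequality. For each $\epsilon>0$ there is a neighborhood on which the sum is eventually at most $\epsilon T$ and the first factor is bounded below. This neighborhood has positive $\nu$-measure. Both assertions follow. ∎

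For the next two propositions, let $p$ be a positive chain of order $r$, meaning that $r$ is the least integer with $p\in M(r)$. Put $d=d_r$, and let $\delta$ be the smallest transition probability. The conditional probability of a symbol given any past lies in $[\delta,1-\delta]$, and for all words $v,w$,

$$\delta^rp(w)\le p(w\mid v)\le\delta^{-r}p(w).\tag{3}$$

Let $\lambda$ be the least geometric mean of the transition probabilities around a simple cycle in the graph on $I^r$. For $r=0$ this is $\min_ip(i)$. Let $z^*$ be the sequence, of period $L$, traced by a minimizing cycle, and put $u_n=z^*_1\cdots z^*_n$. Every path consists of simple cycles and a bounded number of other edges, so

$$p(w)\ge c\lambda^{|w|}\ \text{ for all }w,\qquad p(u_n)\le C\lambda^n.\tag{4}$$

Summing the first inequality over words of a given length shows that $\lambda\le1/|I|\le1/2$.

Write $\Lambda_T(\theta)=\theta(X^T)/p(X^T)$. This is a martingale with mean one. For $k\ge r$, let $W^k_T$ be the vector with coordinates $N_{hi}-N_hp_h(i)$, $hi\in I^{k+1}$, and put $W_T=W_T^r$. These are martingales with bounded increments. Hence $E|W_T|^2\le CT$. By the law of the iterated logarithm, for each fixed $k$,

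$$\exp(|W^k_T|^2/T)\le(\ln T)^C\quad\text{for all large }T,\text{ a.s.}\tag{5}$$

**Proposition 2** *If $k\ge r$ and the prior $\nu$ on $M(k)$ is regular at $p$, then a.s., for all large $T$,*

$$c\,T^{-d_k/2}\le\int\Lambda_T\,d\nu\le C\,T^{-d_k/2}\exp(C|W^k_T|^2/T).$$

*For any prior on $M(k)$ with $k<r$, the integral tends to zero exponentially fast, a.s.*

**Proof.** This is Laplace's method. By (2),

$$\Lambda_T(\theta)=\frac{\theta(X^k)}{p(X^k)}\exp\Big\{\sum_hN_h\mathrm{KL}(\hat q_h,p_h)-\sum_hN_h\mathrm{KL}(\hat q_h,\theta_h)\Big\}.$$

The first factor is bounded, and is bounded below near $p$. Almost surely $N_h/T\to p(h)$ and $\hat q_h\to p_h$. The first sum therefore eventually lies in $[0,C|W_T^k|^2/T]$, because $\mathrm{KL}$ is at most the $\chi^2$-divergence. Near $p$, the second sum lies between two constant multiples of $T\sum_h\|\hat q_h-\theta_h\|^2$, and elsewhere it is at least $cT$. Integration gives the two bounds. For $k<r$, apply the same estimates in $M(r)$, of which $M(k)$ is a closed subset not containing $p$, and use (5). ∎

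**Proposition 3** *For each $\eta>0$ there is $\epsilon>0$ such that, for all $k\ge r$ and $\theta\in M(k)$,*

$$\bar d(\theta,p)\ge\eta\quad\Longrightarrow\quad\Delta(\theta)\equiv\sum_{h\in I^k}\theta(h)\|\theta_h-p_h\|\ge\epsilon .$$

**Proof.** Construct $X$ with law $\theta$ and $Y$ with law $p$ as follows. At a date $t>k$, let $h$ be the last $k$ symbols of $X$. Couple $X_t\sim\theta_h$ maximally with an auxiliary symbol $X'_t\sim p_h$, and couple $X'_t$ maximally with $Y_t$. Then $X_t\ne X'_t$ with probability $\Delta(\theta)$. Given the past, $Y_t=X'_t$ with probability at least $\delta$, and with certainty if the last $r$ symbols of $X$ and $Y$ agree.

Divide the last $m(r+1)$ dates up to $t$ into $m$ blocks of length $r+1$. If $X=X'$ on all the blocks and $Y=X'$ on one of them, then $X_t=Y_t$. So for large $t$ the probability that $X_t\ne Y_t$ is at most

$$m(r+1)\Delta(\theta)+(1-\delta^{r+1})^m.$$

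A limit of averages of shifts of this coupling is stationary, so the same expression bounds $\bar d(\theta,p)$. Choose $m$ to make its second term less than $\eta/2$. ∎

Finally, I shall twice use the following *summation device*. If countably many nonnegative random sequences $R^j_T$ tend to zero a.s., then there are constants $\eta_j>0$, as small as desired, such that $\sum_j\eta_jR^j_T\to0$ a.s. To see this, choose $\eta_j$ so that $\Pr\{\eta_j\sup_TR^j_T>2^{-j}\}\le2^{-j}$, and apply the Borel–Cantelli lemma and dominated convergence.

## 3 Bayesian Analysis with Arbitrary Priors

### 3.1 Full Support Alone

**Proposition 4** *Let $p$ be positive and ergodic, for example the tossing of a fair coin. For any weights there are full-support priors $\mu_k$, carried by positive chains, and a neighborhood $V$ of $p$, such that $\psi_T(V)\to0$ a.s.*

**Proof.** Fix a symbol $0\in I$, and let $\omega$ be the law of the constant sequence $000\cdots$. The chains $\theta^k=(\tfrac12p+\tfrac12\omega)^{(k)}$ are positive and lie outside $V=\{\theta:\theta(0)<(1+p(0))/2\}$.

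For a positive $\theta\in M(k)$, the ergodic theorem gives

$$-T^{-1}\ln\theta(X^T)\to e(\theta)\equiv-\sum_{h,i}p(hi)\ln\theta_h(i).$$

The difference $e(\theta)-\operatorname{ent}(p)$ is the expected divergence between the $p$-law of a symbol given the infinite past and the corresponding row of $\theta$. It is therefore positive unless $\theta=p$. On the other hand, $\theta^k(hi)\ge p(hi)/2$, so

$$e(\theta^k)\le2\operatorname{ent}(\theta^k)\to2\operatorname{ent}(\tfrac12p+\tfrac12\omega)=\operatorname{ent}(p).$$

Hence, for every positive chain $\theta\ne p$,

$$R_T(\theta)\equiv\frac{\theta(X^T)}{\sum_k\alpha_k\theta^k(X^T)}\to0\quad\text{a.s.}$$

Choose positive chains $\theta^{kj}\ne p$, $j\ge1$, dense in $M(k)$. By the summation device, choose $\eta_{kj}>0$ with $\sum_j\eta_{kj}\le1/2$ and $\sum_{k,j}\eta_{kj}R_T(\theta^{kj})\to0$ a.s. Let $\mu_k$ put mass $\eta_{kj}$ on $\theta^{kj}$ and the remaining mass on $\theta^k$. Then $\psi_T(V)\le2\sum_{k,j}\eta_{kj}R_T(\theta^{kj})\to0$. ∎

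There are two natural remedies. One may assume that the prior at the true order is not too thin near $p$, as in Sections 3.2–3.4. Or one may let the weights depend on the priors, as in Section 3.5.

### 3.2 Bayesian Analysis of a Markov Chain

**Theorem 5** *Let $p$ be a positive chain of order $r$, and fix priors $\mu_0,\dots,\mu_r$, with $\mu_r$ regular at $p$. Given weights $\alpha_k$, put*

$$a_k=\alpha_k\lambda^{-kd/2},\qquad s_k=\max\{1,\ln(1/a_k)\}.$$

*(A) For every choice of priors $\mu_k$ on $M(k)$, $k>r$:*

1. *if $\sum_ka_ks_k^{d/2}<\infty$, then $\mu$ is $\bar d$-consistent for $p$;*
2. *if $a_k\to0$, then $\mu$ is $\bar d$-consistent in probability for $p$.*

*(B) There are regular priors $\mu_k$, $k>r$, and a weak\* neighborhood $V$ of $p$, all depending only on $p$, for which:*

1. *if $\sum_ka_ks_k^{d/2}=\infty$, then $\liminf_T\psi_T(V)=0$ a.s.;*
2. *if $a_k\not\to0$, then $\psi_T(V)$ does not tend to one in probability;*
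3. *if $\liminf_ka_k^{1/k}>1$, then $\psi_T(V)\to0$ a.s.*

For a fair coin, $d=1$ and $\lambda=1/2$. Weights of order $2^{-k/2}k^{-1}(\ln k)^{-b}$ then always guarantee consistency in probability, but they guarantee almost sure consistency exactly when $b>3/2$. Polynomially decreasing weights fall under (B3) for every positive chain.

**Corollary 6** *A sequence of weights makes $\mu$ consistent for every positive chain and every choice of regular priors if and only if $\alpha_k^{1/k}\to0$.*

**Proof.** If the condition holds, then for each positive chain $a_k\le2^{-k}$ eventually, and (A1) applies. If it fails, take $p$ IID with $\lambda^{d/2}<\limsup_k\alpha_k^{1/k}$ and apply (B2). ∎

### 3.3 Proof of Sufficiency

Following Schwartz (1965), I control the numerator of the posterior by tests. The tests examine the transition matrix row by row, as do those of Wolfer and Kontorovich (2019). To obtain an exact threshold, however, they must work as soon as $T\lambda^k$ is a large constant. At that date many rows may not have been observed at all. The way around this is to show that each alternative differs from $p$ along a periodic orbit of a special kind, and that every such orbit is mostly observed.

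Fix $\epsilon\in(0,1)$ and $k\ge1$, and put $J_i=1+128\,i^2/\epsilon^2$. Call $H\subset I^k$ *sparse* if, for each $1\le i\le k$, at most $J_i$ members of $H$ begin with any given word of length $k-i$. A sequence $z$ of period $\ell$ has $\ell$ *windows* $z_{t+1}\cdots z_{t+k}$, $0\le t<\ell$. If they are distinct, call the set of them a *cycle*. There are at most $|I|^\ell$ cycles with $\ell$ members. In this subsection constants do not depend on $k$.

The proof of the next lemma cuts and rejoins periodic orbits. Operations of this kind are familiar in ergodic optimization (see Bressaud and Quas, 2007).

**Lemma 7** *Let $f:I^k\to[0,1]$ and $\theta\in S$ satisfy $\sum_h\theta(h)f(h)\ge\epsilon$. Then there is a sparse cycle $\Gamma$ with $\sum_{h\in\Gamma}f(h)\ge\epsilon|\Gamma|/2$.*

**Proof.** Define the *score* of a sequence of period $\ell$ to be the sum of $f$ over its $\ell$ windows. A circulation of mass one is a convex combination of uniform distributions on closed paths, so some periodic sequence has score at least $\epsilon\ell$. Choose a sequence $z$ and a period $\ell$, with $\ell$ as small as possible, such that

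$$\text{score}\ \ge\ \epsilon\ell-\tfrac\epsilon2\sqrt\ell .\tag{6}$$

This score is at least $\epsilon\ell/2$.

Let $0\le i\le k$, and suppose that $m\ge2$ of the windows begin with the same word $v$ of length $k-i$. Regard one period of $z$ as a circle. Cut it at the starting points of two of these windows, so as to obtain arcs of lengths $\ell_2\ge\ell_1\ge\lfloor m/2\rfloor$. Repeat each arc periodically. Since $v$ follows both cuts in $z$, each new sequence agrees with $z$ along its arc and for $k-i$ further symbols. Thus at most $i$ windows of each arc are altered, and the total score falls by at most $2i$.

By the minimality of $\ell$, both new sequences violate (6). Therefore

$$2i>\tfrac\epsilon2\big(\sqrt{\ell_1}+\sqrt{\ell_2}-\sqrt{\ell_1+\ell_2}\big)\ge\tfrac\epsilon4\sqrt{\ell_1}.$$

For $i=0$ this is impossible, so the windows are distinct. For $i\ge1$ it gives $m\le2\ell_1+1\le J_i$. ∎

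**Lemma 8** *There is $c_1>0$ such that, for every sparse $H\subset I^k$ and every $T\ge4k$,*

$$\Pr\Big\{\sum_{h\in H}N_h\le c_1T\lambda^k|H|\Big\}\le\exp(-c_1T\lambda^k|H|).$$

**Proof.** The word $X^{T-1}$ contains at least $T/(4k)$ disjoint blocks of length $2k$. Fix a block, condition on everything before it, and let $U$ be the number of its $k+1$ subwords of length $k$ that lie in $H$. By (3) and (4), $EU\ge ck\lambda^k|H|$.

Now condition further on the history up to the end of the first such subword. The subword $i$ places later, $1\le i\le k$, has its first $k-i$ symbols determined. At most $J_i$ members of $H$ are compatible with them, and each has conditional probability at most $(1-\delta)^i$. Hence

$$E[U\mid U\ge1]\le1+\sum_{i\ge1}J_i(1-\delta)^i\le C .$$

So each block, given its past, contains a member of $H$ with probability at least $ck\lambda^k|H|$. The total count therefore dominates a binomial variable with mean at least $cT\lambda^k|H|$, and Chernoff's inequality completes the proof. ∎

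**Lemma 9** *For each $\eta>0$ there are $c_0\in(0,1]$ and $C$ with the following property. For all $k\ge0$ and $T\ge1$ there is $A_{k,T}\subset I^T$ such that*

$$p(A_{k,T}^c)\le Ce^{-c_0T\lambda^k},\qquad\theta(A_{k,T})\le Ce^{-c_0T\lambda^k}$$

*for every $\theta\in M(k)$ with $\bar d(\theta,p)\ge\eta$.*

**Proof.** Take $\epsilon$ from Proposition 3. By adjusting the constants, we may assume that $k\ge\max\{r,1\}$ and that $T\lambda^k$ exceeds a large constant. In particular, $T\ge4k$.

Put $n=\lfloor c_1T\lambda^k\rfloor$. If $N_h<n$, let $g(h)=1$. Otherwise let $g(h)$ be the total variation distance between $p_h$ and the empirical distribution of the symbols that follow the first $n$ occurrences of $h$. Define

$$A_{k,T}=\Big\{\sum_{h\in\Gamma}g(h)\le\epsilon|\Gamma|/4\ \text{ for every sparse cycle }\Gamma\Big\}.$$

Any $\theta\in M(k)$ can be generated from independent lists, one for each $h$. List $h$ is IID with law $\theta_h$, and supplies the successors of the successive occurrences of $h$ (Billingsley, 1961). Let $\bar q_h$ be the empirical distribution of its first $n$ entries. Then $g(h)=\|\bar q_h-p_h\|$ whenever $N_h\ge n$. Writing total variation as a maximum over subsets of $I$ and applying Hoeffding's inequality, we find that under $\theta$, for any $\Gamma$ with $\ell$ members,

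$$\sum_{h\in\Gamma}\|\bar q_h-\theta_h\|\ge\epsilon\ell/8\quad\text{has probability at most}\quad2^{|I|\ell}e^{-\epsilon^2n\ell/32}.\tag{7}$$

First take $\theta=p$. If a sparse cycle $\Gamma$ of size $\ell$ violates the inequality defining $A_{k,T}$, then either the event in (7) occurs, or $N_h<n$ for all $h$ in some $H\subset\Gamma$ with $|H|\ge\epsilon\ell/8$. Subsets of sparse sets are sparse, so Lemma 8 gives

$$p(A^c_{k,T})\le\sum_{\ell\ge1}|I|^\ell\Big(2^{|I|\ell}e^{-\epsilon^2n\ell/32}+2^\ell e^{-\epsilon n\ell/8}\Big)\le Ce^{-cn},$$

since $n$ is large.

Next let $\bar d(\theta,p)\ge\eta$, and put $f(h)=\|\theta_h-p_h\|$. Proposition 3 and Lemma 7 give a sparse cycle $\Gamma$ on which $f$ has average at least $\epsilon/2$. For every $h$, whether or not $N_h\ge n$,

$$f(h)\le g(h)+\|\bar q_h-\theta_h\|.$$

Hence $A_{k,T}$ implies the event in (7) for this $\Gamma$, and $\theta(A_{k,T})\le Ce^{-cn}$. ∎

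I now prove part (A) of the theorem. Fix $\eta>0$, let $B=\{\theta:\bar d(\theta,p)\ge\eta\}$, and put $Y^k_T=\int_B\Lambda_T\,d\mu_k$. This is a nonnegative martingale with mean at most one. By Lemma 9 and Fubini's theorem,

$$E[Y_T^k;A_{k,T}]\le Ce^{-c_0T\lambda^k}.\tag{8}$$

By Proposition 2, $\int\Lambda_T\,d\mu\ge c\alpha_rT^{-d/2}$ eventually. It therefore suffices to prove that

$$Z_T\equiv T^{d/2}\sum_k\alpha_kY_T^k=\sum_ka_k(T\lambda^k)^{d/2}\,Y^k_T\tag{9}$$

tends to zero in the appropriate sense. Put $\phi(x)=x^{d/2}e^{-c_0x/4}$.

**Proof of (A1).** Let $n_k=\lceil4s_k\lambda^{-k}/c_0\rceil$ and $b_k=\alpha_kn_k^{d/2}$. Then $b_k\le Ca_ks_k^{d/2}$, so $\sum b_k<\infty$.

Consider first the terms of (9) with $T\le n_k$. For any fixed $K$, their sum is eventually at most $\sum_{k\ge K}b_kY^k_T$. By the maximal inequality, this martingale ever exceeds a given $\gamma>0$ with probability at most $\gamma^{-1}\sum_{k\ge K}b_k$. Letting $K\to\infty$ shows that these terms contribute $o(1)$ a.s.

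For the other terms, let $t=2^jn_k$ with $j\ge0$. Apply the maximal inequality from date $t$ onward, on the event $A_{k,t}$. With Lemma 9 and (8), this gives

$$\Pr\Big\{\sup_{T\ge t}Y_T^k>e^{-c_0t\lambda^k/2}\Big\}\le Ce^{-c_0t\lambda^k/2}\le Ce^{-2^{j+1}s_k}\le Ca_ke^{-2^j}.$$

These bounds are summable over $(k,j)$, so a.s. only finitely many of the events occur. Given $T>n_k$, use the $j$ for which $t\le T<2t$. It follows that, for all large $T$, $Y^k_T\le e^{-c_0T\lambda^k/4}$ simultaneously for all $k$ with $n_k<T$. These terms of (9) thus sum to at most $\sum_ka_k\phi(T\lambda^k)$. This tends to zero by dominated convergence, since $\phi$ is bounded and $\sum a_k<\infty$. ∎

**Proof of (A2).** Fix $s\ge1$, and let $A$ be the intersection of the sets $A_{k,T}$ with $T\lambda^k\ge s$. Since $\lambda\le1/2$, we have $\Pr(A^c)\le Ce^{-c_0s}$. Using (8) for these $k$, and $EY_T^k\le1$ for the others,

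$$E[Z_T;A]\le Ce^{c_0s}\sum_ka_k\phi(T\lambda^k).$$

The sum $\sum_k\phi(T\lambda^k)$ is bounded in $T$, and each of its terms tends to zero. Since $a_k\to0$, the right side tends to zero. As $s$ is arbitrary, $Z_T\to0$ in probability. ∎

### 3.4 Proof of Necessity

Processes that conceal a second regime for a long time are a standard source of impossibility results (see Ryabko, 2019). Here I need a chain of order $k$ that conceals one for as long as Lemma 9 allows. I place the second regime on the rarest periodic orbit, $z^*$.

Throughout this subsection $k$ is large and $n=k-L$. Let $\kappa_n=p(z^*_{n+1}\mid u_n)\in[\delta,1-\delta]$, and let $\sigma_n$ be the first date at which an occurrence of $u_n$ is completed. By (4), and by Lemma 8 applied to $H=\{u_n\}$,

$$\Pr\{\sigma_n\le T\}\le CT\lambda^n,\qquad E\sigma_n\le C\lambda^{-n}.\tag{10}$$

Call a date $t$ a *break* of a sequence $x$ if $x_t\ne x_{t-L}$. If $t$ is a break, then no occurrence of any word $u_j$ covers both $t-L$ and $t$.

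**Lemma 10** *There are regular priors $\mu_k$, $k>r$, and a neighborhood $V$ of $p$, depending only on $p$, with the following property for any weights. Almost surely, for all large $k$ and all $T<\sigma_{n+1}$ with $k\le T\le k^2\lambda^{-k}$,*

$$\frac{\psi_T(V^c)}{\psi_T(V)}\ge c\,\alpha_kT^{d/2}(1-\kappa_n)^{-m}\exp(-C|W_T|^2/T),\tag{11}$$

*where $m$ is the number of occurrences of $u_n$ in $X^{T-1}$. The same bound holds if the orders above $k$ are deleted from $\mu$.*

**Proof.** Write $p$ as a chain of order $n$. In row $u_n$, delete the symbol $z^*_{n+1}$ and divide the other entries by $1-\kappa_n$. Let $\chi_n$ be a stationary chain with the resulting matrix, so that $\chi_n(u_{n+1})=0$. Let $\omega$ be the uniform distribution on the $L$ shifts of $z^*$, and put

$$\theta^k=\tfrac12\chi_n+\tfrac12\omega .$$

Every subword of $z^*$ of length $k$ contains $u_{n+1}$. The two components therefore live on disjoint subsets of $I^k$, and $\theta^k\in M(k)$. Fix $j$ with $p(u_j)<1/(4L)$, and let $V=\{\theta:\theta(u_j)<1/(4L)\}$. Note that $\theta^k(u_j)\ge1/(2L)$.

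I first bound the likelihood of $\theta^k$. Let $x$ be a word of length $T$ that does not contain $u_{n+1}$ and has a break at a date in $(L,n-L]$. Extend $\chi_n$ to negative dates. The deleted symbol is the one that would continue the period, so date $0$ is a break with $\chi_n$-probability at least $\delta$.

Append $x$ to a past with such a break. An occurrence of $u_{n+1}$ that ends in $x$ cannot start at or before $-L$, because of the break at $0$. It cannot start in $(-L,0]$, because of the break in $x$. So no deleted transition is used. Every transition into a symbol of $x$ is then at least as likely under $\chi_n$ as under $p$, and those from $u_n$ gain the factor $(1-\kappa_n)^{-1}$. By (3),

$$\chi_n(x)\ge\delta^{r+1}(1-\kappa_n)^{-m}p(x).$$

The observed sequence has a break a.s. Hence a.s., for all large $k$ and all $T$ with $k\le T<\sigma_{n+1}$,

$$\Lambda_T(\theta^k)\ge c(1-\kappa_n)^{-m}.\tag{12}$$

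Since the positive chains are dense in $M(k)$, there is a nonempty open set of them, disjoint from $V$, on which $\theta(x)\ge\theta^k(x)/2$ for all words $x$ of length at most $k^2\lambda^{-k}$. Let $\nu_k$ be a prior with a continuous density compactly supported in this set. Let $\upsilon_k$ be the uniform distribution on transition matrices of order $k$, and put

$$\mu_k=(1-\eta_k)\nu_k+\eta_k\upsilon_k,\qquad0<\eta_k\le1/2 .$$

For the finitely many $k>r$ too small for this construction, take $\mu_k=\upsilon_k$ and $\eta_k=1$. All these priors are regular.

For $k>r$ we have $d_k>d$, so Proposition 2 and (5) give $T^{d/2}\int\Lambda_T\,d\upsilon_k\to0$ a.s. By the summation device, choose the $\eta_k$ so that $T^{d/2}\sum_{k>r}\eta_k\int\Lambda_T\,d\upsilon_k\to0$ a.s. Applying Proposition 2 to the orders up to $r$, we obtain, for all large $T$,

$$\int_V\Lambda_T\,d\mu\le CT^{-d/2}\exp(C|W_T|^2/T).$$

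On the other hand, the component of order $k$ alone contributes at least $\alpha_k\Lambda_T(\theta^k)/4$ to $\int_{V^c}\Lambda_T\,d\mu$. Together with (12), this proves the lemma. ∎

I prove the assertions of part (B) in reverse order, using these priors.

**Proof of (B3).** By (10) and the Borel–Cantelli lemma, $\sigma_{n+1}>k^{-2}\lambda^{-k}$ for all large $k$. Given a large $T$, take the least $k\ge1$ with $T\le k^{-2}\lambda^{-k}$. Then $T\lambda^k\ge\lambda k^{-2}$ and $\ln T\le Ck$. By (5) and (11), the odds against $V$ are at least $ca_kk^{-C}$, which tends to infinity. ∎

**Proof of (B2).** Take $T=\lfloor\gamma\lambda^{-k}\rfloor$, where $\gamma>0$ is so small that $\Pr\{\sigma_{n+1}\le T\}\le1/4$. For a suitable $C$, also $\Pr\{|W_T|^2>CT\}\le1/4$. By (11), with probability at least $1/2-o(1)$ the odds against $V$ at date $T$ are at least $ca_k$. Along a subsequence this is bounded away from zero. ∎

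**Proof of (B1).** Here I exploit the rare occasions on which $u_n$ occurs many times before $u_{n+1}$ does. Let $\mathcal K=\{k\ge1:a_k\ge k^{-2}\}$. The terms $a_ks_k^{d/2}$ with $k\notin\mathcal K$ have a finite sum, and $e^{-s_k}=\min\{a_k,1/e\}$. Hence

$$\sum_{k\in\mathcal K}e^{-s_k}s_k^{d/2}=\infty .$$

Fix $b,R\ge1$. The constants below do not depend on them. For $k\in\mathcal K$, let $m=m_k$ be the least positive integer such that

$$(1-\kappa_n)^{-m}\ge b\,e^{s_k}s_k^{-d/2},\tag{13}$$

and put $\pi_k=(1-\kappa_n)^{m}$. Since $\delta\le1-\kappa_n\le1-\delta$ and $s_k=O(\ln k)$, we have $cs_k\le m\le k$ for large $k$. Also $\pi_k\ge\delta\min\{1,e^{-s_k}s_k^{d/2}/b\}$, so $\sum_{\mathcal K}\pi_k=\infty$.

Let $\sigma_n=\tau_1<\tau_2<\cdots$ be the dates at which $u_n$ is completed, and put $\tau=\tau_{m+1}$. Let $\mathcal F_n$ be the sigma-field of the history up to $\sigma_n$. These sigma-fields increase with $n$. The event $\{\tau<\sigma_{n+1}\}$ says that none of the first $m$ occurrences of $u_n$ is followed by $z^*_{n+1}$. Its probability given $\mathcal F_n$ is $\pi_k$.

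Given $\mathcal F_n$ and this event, the $m$ excursions from $\tau_i$ to $\tau_{i+1}$ are IID. Each is a $p$-excursion from $u_n$, conditioned on its first symbol being different from $z^*_{n+1}$. Let $G$ be the length of such an excursion, and $\xi$ the increment of $W$ along it. I need three estimates under this conditional law.

- By Kac's formula, the unconditioned mean length is $1/p(u_n)$. The conditioning event has probability at least $\delta$, so $EG\le C\lambda^{-n}$.
- The first date of the excursion is a break. The last $n-L$ symbols of the next occurrence of $u_n$, which spell $u_{n-L}$, must therefore come after that date. By (3) and (4), $\Pr\{G\le t\}\le Ct\lambda^n$.
- After its first step the excursion evolves according to $p$. Optional stopping gives $|E\xi|\le C$ and $E|\xi|^2\le C\lambda^{-n}$. Since $m\le k$, it follows that $E|W_\tau-W_{\sigma_n}|^2\le Cm\lambda^{-n}$.

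Apply Markov's inequality to the total length, to the number of excursions shorter than a small multiple of $\lambda^{-n}$, and to $|W_\tau-W_{\sigma_n}|^2$. With conditional probability at least $1/2$,

$$cm\lambda^{-n}\le\tau-\sigma_n\le Cm\lambda^{-n},\qquad|W_\tau-W_{\sigma_n}|^2\le Cm\lambda^{-n}.\tag{14}$$

Let $E_k$ be the event that $\tau<\sigma_{n+1}$ and (14) holds. Then $E_k\in\mathcal F_{n+1}$ and $\Pr(E_k\mid\mathcal F_n)\ge\pi_k/2$.

It remains to control the history before $\sigma_n$. Let

$$F_k=\{\sigma_n\le R\lambda^{-n},\ |W_{\sigma_n}|^2\le R\lambda^{-n}\}\in\mathcal F_n .$$

By (10) and optional stopping, $\Pr(F_k)\ge1-C/R$. For any $N$, the event $A=\{\sum_{\mathcal K}\pi_k1_{F_k}\le N\}$ satisfies

$$N\ge\sum_{\mathcal K}\pi_k\Pr(A\cap F_k)\ge\sum_{\mathcal K}\pi_k\,(\Pr(A)-C/R),$$

so $\Pr(A)\le C/R$. Thus $\sum_{\mathcal K}\pi_k1_{F_k}=\infty$ with probability at least $1-C/R$. By Lévy's conditional form of the Borel–Cantelli lemma, $E_k\cap F_k$ occurs infinitely often with at least this probability.

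On $E_k\cap F_k$, for large $k$,

$$k\le\tau\le k^2\lambda^{-k},\qquad\tau\ge cs_k\lambda^{-k},\qquad|W_\tau|^2/\tau\le CR .$$

By (11) and (13), the odds against $V$ at date $\tau$ are at least

$$c\,a_ks_k^{d/2}\cdot b\,e^{s_k}s_k^{-d/2}\cdot e^{-CR}\ \ge\ c\,b\,e^{-CR}.$$

Take $b=e^{(C+1)R}$ and let $R\to\infty$. The upper limit of the odds is then infinite a.s. This proves (B1), and with it Theorem 5. ∎

### 3.5 Bayesian Analysis of a Stationary Process

I now assume only that the priors have full support, and I no longer assume that $p$ is Markov.

**Theorem 11** *(a) Let each $\mu_k$ have full support on $M(k)$. Let $\mathcal C$ be either the class of all non-null ergodic processes, or a class consisting of one positive ergodic process. There are numbers $w_k>0$ such that, for all weights with $\alpha_k=O(w_k)$, $\mu$ is consistent for every $p\in\mathcal C$. Moreover, the posterior distribution of $\operatorname{ent}(\theta)$ converges a.s. to the point mass at $\operatorname{ent}(p)$.*

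*(b) If $p\in S$ is not positive, then there are full-support priors for which no weights make $\mu$ consistent for $p$, even in probability.*

**Proof of (a).** Let $\hat F^k_T$ be the empirical distribution of words of length $k+1$ in $X^T$. I claim that there are $\gamma_k>0$ and integers $t_k$ such that, for each $p\in\mathcal C$, a.s. for all large $k$,

$$\min_w\hat F^k_T(w)\ge\gamma_k\quad\text{for all }T\ge t_k.\tag{15}$$

For a single positive ergodic $p$, take $\gamma_k=\frac12\min_{w\in I^{k+1}}p(w)$, and use the ergodic theorem to make the probability of failure at most $2^{-k}$. For a non-null $p$ with constant $\delta$, and for $k\ge1/\delta$, each successive block of length $k+1$ equals a given $w$ with conditional probability at least $k^{-k-1}$. The counts thus dominate Bernoulli sums whose laws do not depend on $p$. So $\gamma_k=k^{-k-1}/(2k+2)$, with a $t_k$ independent of $p$, gives the same bound. In both cases the Borel–Cantelli lemma proves the claim.

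Enlarge the $t_k$ so that they increase, so that $t_k\ge|I|^{2k+2}$, and so that the following holds for $k\ge1$. For every sample of length $T\ge t_k$ with $\min_w\hat F_T^k(w)\ge\gamma_k$, the posterior of $\mu_k$ gives mass at least $1-1/k$ to

$$U_{k,T}=\Big\{\theta\in M(k):\ \|\theta|_{I^{k+1}}-\hat F^k_T\|\le1/k,\ \ \operatorname{ent}(\theta)\ge\hat e_k-1/k\Big\}.$$

This is possible, since otherwise a subsequence of offending samples, with convergent empirical distributions, would contradict Proposition 1. Put $w_k=e^{-kt_k}$.

Fix $p\in\mathcal C$, a neighborhood $V$ of $p$, and $\epsilon>0$. Let $V'=\{\theta\in V:\operatorname{ent}(\theta)>\operatorname{ent}(p)-3\epsilon\}$. Since entropy is upper semicontinuous, it suffices to prove that $\psi_T(V')\to1$. The posterior of $\mu$ is a mixture of the posteriors of the $\mu_k$. I divide the indices into three groups, using a large integer $K$ that may depend on the realization.

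*Indices with $t_k>T$.* Let $k_T$ be the least of them, so that $k_T\to\infty$. Together they contribute at most $Ce^{-k_TT}$ to the denominator in (1). The index $0$ contributes at least $c(2|I|)^{-T}$, because $\mu_0$ has full support. Hence this group has vanishing posterior probability.

*Indices $k<K$.* Apply Proposition 1 with $\theta'=p^{(k)}$. If $p^{(k)}=p$, the posterior of $\mu_k$ gives $V'$ a mass tending to one. Otherwise $\operatorname{ent}(p^{(j)})<\operatorname{ent}(p^{(k)})$ for some $j$, and the posterior probability of the index $k$ tends to zero exponentially.

*Indices $k\ge K$ with $t_k\le T$.* Here $|I|^{k+1}\le\sqrt T$. I use a counting argument of a kind standard in entropy estimation (Ornstein and Weiss, 1990; Shields, 1996). For a word $x$ of length $T$, the number $e^{-(T-k)\hat e_k}$ is the probability of $x$, given its first $k$ symbols, under its own empirical transition matrix. There are at most $(T+1)^{\sqrt T}$ arrays of counts, so these numbers sum over $x$ to at most $\sqrt T(T+1)^{\sqrt T}$. Thus

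$$\Pr\{e^{-(T-k)\hat e_k}\ge e^{\epsilon T}p(X^T)\}\le e^{-\epsilon T}\sqrt T\,(T+1)^{\sqrt T}.$$

This is summable over $T$ and the relevant $k$. By the Shannon–McMillan–Breiman theorem, $-T^{-1}\ln p(X^T)\to\operatorname{ent}(p)$ a.s. So eventually $\hat e_k\ge\operatorname{ent}(p)-2\epsilon$ for all indices in this group.

Also, the probability that $\hat F^k_T$ assigns to a fixed initial word differs from that word's frequency in $X^T$ by $O(k/T)$. Consequently, if $K$ is large enough, then for all large $T$ every index in this group satisfies (15) and has $U_{k,T}\subset V'$.

Combining the three groups gives $\liminf_T\psi_T(V')\ge1-1/K$, and $K$ is arbitrarily large. ∎

**Proof of (b).** Let $p(w)=0$, put $k_0=2|w|$, and let $\omega$ be the uniform distribution on the shifts of $www\cdots$. Let $V=\{\theta:\theta(w)<1/k_0\}$.

Take a positive $\theta\in M(k)$, $k\ge k_0$. Keep only the states $h$ with $p(h)>0$ and the transitions with $p(hi)>0$, and renormalize the rows. The retained edges are the support of a circulation, so each lies on a closed path. Hence there is a stationary chain $\theta^\flat$ with these rows that charges every retained state.

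Put $\theta^\sharp=\frac12\theta^\flat+\frac12\omega$. Every word of length $k$ charged by $\omega$ contains $w$, and none charged by $\theta^\flat$ does. So $\theta^\sharp\in M(k)\setminus V$. Renormalization only increases the retained transition probabilities. With $c(\theta)=\frac12\min\{\theta^\flat(h):p(h)>0\}$, we therefore have

$$\theta^\sharp(x)\ge c(\theta)\,\theta(x)\quad\text{whenever }p(x)>0.\tag{16}$$

For $k<k_0$, define $\theta^\sharp$ and $c(\theta)$ by regarding $\theta$ as a member of $M(k_0)$.

Choose positive chains $\theta^{kj}$, $j\ge1$, dense in $M(k)$, and put

$$\nu_k=\sum_j2^{-j}c(\theta^{kj})D(\theta^{kj}),\qquad\nu_k^\sharp=\sum_j2^{-j}D\big((\theta^{kj})^\sharp\big).$$

Take $\mu_k$ proportional to $\nu_k$ for $k<k_0$, to $\nu_k+\sum_{i\le k_0}\nu_i^\sharp$ for $k=k_0$, and to $\nu_k+\nu_k^\sharp$ for $k>k_0$. For any weights, $\nu_k$ and $\nu_k^\sharp$ enter $\mu$ with positive coefficients, which are equal for $k\ge k_0$. By (16), $\psi_T(V)\le C\psi_T(V^c)$ for all $T$, a.s. ∎

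Part (b) applies in particular to irreducible chains with a forbidden transition, which Radner's statement included. For these, even weights adapted to the priors need not restore consistency.

Part (a) also covers non-null processes that are not ergodic. By the strong law for martingales, the limiting frequency of $wi$ is at least $\delta$ times that of $w$, so almost every ergodic component is non-null. The posterior therefore converges to the Dirac measure at the component being observed.

## 4 An Analysis of Model Revision

Radner also proposed that a boundedly rational DM might enlarge his model in stages, and asked how quickly the dates of revision must grow. I answer this for the following procedure, with almost sure consistency as the criterion.

Let $t(0)<t(1)<\cdots$ be positive integers. At dates $t(k)\le T<t(k+1)$, the DM uses the prior proportional to $\sum_{j\le k}\alpha_j\mu_j$. Each revision thus preserves his relative beliefs about the models already considered. Let $\Psi_T$ be the resulting posterior.

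**Theorem 12** *The following are equivalent:*

1. *$t(k)^{1/k}\to\infty$.*
2. *For all weights, all regular priors, and every positive chain $p$, $\Psi_T\to D(p)$ a.s.*

*Under the first condition the convergence also holds in $\bar d$, and requires only that the prior at the true order be regular at $p$.*

**Proof.** Suppose that the first condition holds. The order $k$ in use at date $T$ is then $o(\ln T)$, so $T\lambda^k\ge\sqrt T$ for large $T$. In the notation of Section 3.3, put $Y_T=\sum_{j\le k}\alpha_jY^j_T$. All the priors involved are carried by $M(k)$, so Lemma 9 and Markov's inequality give

$$\Pr\{Y_T>e^{-c_0\sqrt T/2}\}\le Ce^{-c_0\sqrt T/2}.$$

By the Borel–Cantelli lemma, $T^{d/2}Y_T\to0$ a.s. Since $k\ge r$ eventually, Proposition 2 gives $\Psi_T(B)\to0$ a.s.

Conversely, suppose that $t(k)\le R^k$ for some $R$ and infinitely many $k$. Choose among these a sequence $k_i$ with $t(k_i)\ge16^i$, and choose weights with $\alpha_{k_i}\ge c\,t(k_i)^{-1/4}$. Let $p$ be positive and IID with $\lambda<1/R$. Take $\mu_0$ uniform, and take the other priors from Lemma 10.

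By (10) and the Borel–Cantelli lemma, a.s. $t(k_i)<\sigma_{k_i-L+1}$ for all large $i$. At the dates $T=t(k_i)$, inequalities (5) and (11) therefore give

$$\frac{\Psi_T(V^c)}{\Psi_T(V)}\ge c\,T^{d/2-1/4}(\ln T)^{-C}\to\infty .$$

So the second condition fails. ∎

Thus no geometric schedule protects the DM against all regular priors and all positive chains, even one that grows much faster than the number of parameters. What matters is the waiting time for the rarest word.

Two questions remain. The numbers $w_k$ in Theorem 11 come from a compactness argument, and I do not know the analogue of the exact threshold of Theorem 5 for processes with infinite memory. Nor do I know exactly which conditions on the priors near the boundary of $M(k)$ are needed for processes with forbidden words.

## 5 References

Billingsley, Patrick, "Statistical Methods in Markov Chains," *Annals of Mathematical Statistics*, 32 (1961), 12–40.

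Bressaud, Xavier, and Anthony Quas, "Rate of Approximation of Minimizing Measures," *Nonlinearity*, 20 (2007), 845–853.

Csiszár, Imre, and Paul C. Shields, "The Consistency of the BIC Markov Order Estimator," *Annals of Statistics*, 28 (2000), 1601–1619.

Diaconis, Persi, and David Freedman, "Nonparametric Binary Regression: A Bayesian Approach," *Annals of Statistics*, 21 (1993), 2108–2137.

Freedman, David, "On the Asymptotic Behavior of Bayes' Estimates in the Discrete Case," *Annals of Mathematical Statistics*, 34 (1963), 1386–1403.

Kontoyiannis, Ioannis, "Context-Tree Weighting and Bayesian Context Trees: Asymptotic and Non-Asymptotic Justifications," arXiv:2211.02676, 2022.

Lijoi, Antonio, Igor Prünster, and Stephen G. Walker, "Bayesian Consistency for Stationary Models," *Econometric Theory*, 23 (2007), 749–759.

Mildner, Terje, "Asymptotics of Gibbs Posterior Measures on Infinite-Dimensional Hypothesis Spaces," arXiv:2611.23214, 2026.

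Ornstein, Donald S., and Benjamin Weiss, "How Sampling Reveals a Process," *Annals of Probability*, 18 (1990), 905–930.

Papageorgiou, Ioannis, and Ioannis Kontoyiannis, "Posterior Representations for Bayesian Context Trees: Sampling, Estimation and Convergence," arXiv:2202.02239, 2022.

Radner, Roy, "Bayesian Analysis and Model Revision for k'th Order Markov Chains with Unknown k," Working Paper CeDER-04-11, Stern School of Business, New York University, draft of October 2, 2002.

Ryabko, Daniil, *Asymptotic Nonparametric Statistical Analysis of Stationary Time Series*, Springer, Cham, 2019.

Sarkar, Abhra, and David B. Dunson, "Bayesian Nonparametric Modeling of Higher Order Markov Chains," *Journal of the American Statistical Association*, 111 (2016), 1791–1803.

Schwartz, Lorraine, "On Bayes Procedures," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4 (1965), 10–26.

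Shalizi, Cosma R., "Dynamics of Bayesian Updating with Dependent Data and Misspecified Models," *Electronic Journal of Statistics*, 3 (2009), 1039–1074.

Shields, Paul C., *The Ergodic Theory of Discrete Sample Paths*, American Mathematical Society, Providence, 1996.

von Rohrscheidt, F. Moritz, "Bayesian Inference for Stationary Data on Finite State Spaces," arXiv:1710.01552, 2017.

Wolfer, Geoffrey, and Aryeh Kontorovich, "Minimax Testing of Identity to a Reference Ergodic Markov Chain," arXiv:1902.00080, 2019.
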